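# A Second Personalized Model Makes Regularization Tuning Universal

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tuning one $\ell_2$ penalty per feature is a standard test problem for distributed bilevel algorithms. It is posed either with one shared model or with a personalized model at each node. We ask whether the two versions are equally hard. With a shared model, every local minimum is global (for the logistic loss, provided the training features are nonnegative). Reaching a prescribed validation loss is then NP-complete for the squared loss and decidable for the logistic loss. With two personalized models, the optimal weights can encode arbitrary systems of polynomial or exponential equations. The problem becomes $\exists\mathbb R$-complete for the squared loss. For the logistic loss, it is decidable if and only if Tarski's problem on the real exponential field has a positive answer. Exponentially many non-global local minima appear, and computing an accurate stationary point in a box is CLS-hard.**

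## I. Introduction

Bilevel optimization minimizes an outer loss evaluated at the solution of an inner problem. Over a network of $m$ nodes it takes two forms. In the shared, or global, form the nodes train a single model together [4]. In personalized distributed bilevel optimization (PDBO) [1]–[3], they agree only on the outer variable:

$$\min_{x\in\mathbb R^p}\ \Phi(x)=\frac1m\sum_{i=1}^m f_i(\theta_i^*(x)),\qquad \theta_i^*(x)=\arg\min_{\theta\in\mathbb R^p} g_i(x,\theta).\tag{1}$$

The shared objective $\Phi_{\rm sh}$ is obtained by replacing every $\theta_i^*(x)$ with the minimizer $\theta^*(x)$ of $\frac1m\sum_i g_i(x,\cdot)$.

Niu, Sun, Huang and Xu [1] give a loopless algorithm for PDBO and test it on

$$f_i(\theta)=\sum_{a\in D_i^{\rm val}}\phi(a^{\rm T}\theta),\qquad g_i(x,\theta)=\sum_{a\in D_i^{\rm train}}\phi(a^{\rm T}\theta)+\theta^{\rm T}{\rm diag}(e^x)\theta .\tag{2}$$

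Each sample $a$ is a feature vector multiplied by its label $\pm1$. In [1], $\phi$ is the logistic loss, and we also treat the squared loss. The same regularizer is a common benchmark for the single-node and shared forms [4], [5]. Convergence theory gives both forms rates of the same order in the accuracy. This leaves a basic question: *on problem (2), does personalization make the optimization itself harder?*

Existing hardness results do not answer it. Bolte *et al.* [6] show that polynomial bilevel programs represent arbitrary semialgebraic functions and are $\Sigma_2^p$-hard. They design both objectives freely, whereas (2) fixes the objectives and has a strongly convex inner problem. With a single ridge parameter, the cross-validation loss can have several local minima [7], yet exact tuning across tasks takes polynomial time [8, Prop. E.14].

Two other lines of work are closer in method. Angeris *et al.* [9] study an NP-hard physical design problem with a tunable diagonal, and observe that it becomes convex once the signs of the state are fixed. We use their sign decomposition for the shared model. Training neural networks is complete for the existential theory of the reals [10], and sigmoid activations lead to real exponentiation [11]. Those reductions rely on a nonconvex network, while our models are linear and trained by convex optimization. To our knowledge, the complexity of (1)–(2) has not been determined before.

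**Main Contributions:** We show that a penalty used by two models equates two ratios, and that two such penalties implement multiplication. With the logistic loss, the same device implements exponentiation. Two nodes can therefore express any system of equations built from these operations, while one shared model has a much simpler structure. Table I summarizes the resulting classification.

TABLE I: Problem (2) with a shared model (Theorem 1) and with two personalized models (Theorem 3).

| | Shared model | Two personalized models |
|---|---|---|
| Target loss, squared | NP-complete | $\exists\mathbb R$-complete |
| Target loss, logistic | decidable | decidable iff ${\rm Th}(\mathbb R_{\exp})$ is |
| Non-global local minima, under Assumption 2 | none | $2^{\Omega(p)}$ possible |
| KKT points in a box, one feature per training sample | all global | CLS-hard to compute |

## II. Reduction Development

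Write $\psi=-\phi'$ and $d_j=2e^{x_j}$, and let $e_j$ be the $j$-th unit vector. A vector $\theta$ equals $\theta_i^*(x)$ if and only if

$$d_j\theta_j=\sum_{a\in D_i^{\rm train}}a_j\,\psi(a^{\rm T}\theta)\quad\text{for all }j.\tag{3}$$

We attach two constants to each loss:

$$\begin{aligned}&\text{logistic:}&&\phi(t)=\log(1+e^{-t}),&&\psi(t)=1/(1+e^t),&&\tau=\infty,&&\gamma=\log2;\\&\text{squared:}&&\phi(t)=\tfrac12(1-t)^2,&&\psi(t)=1-t,&&\tau=1,&&\gamma=1/3.\end{aligned}$$

In both cases $\psi$ is positive and strictly decreasing on $[0,\tau)$, and tends to $0$ at $\tau$. A number $X$ is represented by the model weight $\gamma X$. Variables therefore range over $I=(0,\tau/\gamma)$, which is $(0,\infty)$ or $(0,3)$.

A *system* is a finite list of equations in variables from $I$, each of one of three types:

- an affine equation with rational coefficients;
- a product equation $XY=ZW$;
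- for the logistic loss only, a power equation $Y=2^X$.

Two devices turn a system into data.

**(S1) Validation Samples as Linear Equations:** Put $s=a^{\rm T}\theta$. The *pair* $\{a,-a\}$ has loss $\phi(s)+\phi(-s)$, which is minimal exactly at $s=0$. The *triple* $\{a,a,-a\}$ has loss $2\phi(s)+\phi(-s)$, which is minimal exactly at $s=\gamma$. The minimum values are $\log4$ and $\log(27/4)$ for the logistic loss, and $1$ and $4/3$ for the squared loss. Each node can thus test linear equations in its own weights.

**(S2) Common Penalties as Ratios:** A *wire* is a feature $j$ for which both nodes hold the training sample $e_j$. The two nodes give it the same weight.

A *cell* consists of three features $j,k,l$. Node 1 holds the training sample $e_j+e_k$, and node 2 holds $e_j+e_l$. Its *terminals* are

$$u=\theta_{1j},\qquad t=\theta_{1j}+\theta_{1k},\qquad u'=\theta_{2j},\qquad t'=\theta_{2j}+\theta_{2l}.$$

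By (3), the ratios $\psi(t)/u$ and $\psi(t')/u'$ both equal $d_j$. In units of $\gamma$, the cell realizes the relation

$$\mathcal R(U,T,U',T'):\qquad U<T,\quad U'<T',\quad \frac{U}{U'}=\frac{\psi(\gamma T)}{\psi(\gamma T')}.\tag{4}$$

Algorithm 1 combines these devices. Distinct wires and cells use disjoint features.

---

**Algorithm 1** From a system to a two-node instance

1. **Require:** a system in $X_1,\dots,X_n$. Add a variable $X_0$, which stands for $1$.
2. **Remove powers:** replace each $Y=2^X$ by $\mathcal R(U,X,U',X_0)$, $\ UY_1=U'Z$, $\ Y_1=Y+1$ and $Z=3$, with new variables $U,U',Y_1,Z$.
3. **Remove products:** replace each $XY=ZW$ by $\mathcal R(X,T,Z,T')$ and $\mathcal R(W,T,Y,T')$, with new variables $T,T'$.
4. **Build the training sets:** create a wire for each variable, with feature $j$ representing $X_j$ for $1\le j\le n$. Create a cell for each occurrence of $\mathcal R$.
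5. **Encode affine equations:** give node 1 a triple that sets the wire of $X_0$ to $\gamma$. Make each affine equation homogeneous using $X_0$, and give node 1 the corresponding pair.
6. **Attach the cells:** give node 1 pairs that equate $u,t$ with their wires. Give node 2 pairs that equate $u',t'$ with theirs.
7. **Return** the data and the sum $c$ of the minimum losses of all pairs and triples.

---

## III. Complexity Analysis

We first fix the decision problems and recall the results that we use. We then compare the two forms of (2).

### A. Standard Assumptions

*Assumption 1 (**Losses and data**):* The loss $\phi$ is logistic or squared. The data sets are finite multisets of rational vectors written in binary.

*Assumption 2 (**Training features**):* Either the loss is squared, or all training feature vectors are entrywise nonnegative.

Assumption 1 holds throughout. Assumption 2 is needed only for Theorem 1(i). It holds for pixel intensities, word counts, and all the two-node instances below.

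The problem TUNE asks whether some $x\in\mathbb R^p$ satisfies $m\Phi(x)\le c$. Its shared version uses $\Phi_{\rm sh}$. For the squared loss, $c$ is rational. For the logistic loss, the target is given as a rational validation likelihood $e^{-c}$.

The class $\exists\mathbb R\supseteq{\rm NP}$ consists of the problems that reduce in polynomial time to the existential theory of $(\mathbb R,+,\cdot,<,0,1)$. Let $\mathsf E_2$ be the existential theory obtained by adding the function $y\mapsto2^y$. Let ${\rm Th}(\mathbb R_{\exp})$ be the full first-order theory obtained by adding $y\mapsto e^y$.

A point of a box is *$\epsilon$-KKT* for a function $h$ if, for every $j$, we have $\partial_jh\le\epsilon$ unless coordinate $j$ is at its lower bound, and $\partial_jh\ge-\epsilon$ unless it is at its upper bound. Points and boxes in $x$ are specified by rational values of $e^{x_j}$.

### B. Technical Preliminaries

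For the shared model, let $L$ be the average of the nodes' unregularized training losses, and let $F=\frac1m\sum_if_i$.

*Proposition 1 (**Shared inner solutions**):* A vector $\theta$ equals $\theta^*(x)$ for some $x$ if and only if

$${\rm sign}\,\theta_j=-{\rm sign}\,\partial_jL(\theta)\quad\text{for all }j,\tag{5}$$

where ${\rm sign}\,0=0$. At $\theta=\theta^*(x)$,

$$\partial_j\Phi_{\rm sh}(x)=-d_j\theta_jv_j,\qquad v=H^{-1}\nabla F(\theta),\qquad H=\nabla^2L(\theta)+{\rm diag}(d).\tag{6}$$

Both statements follow from the equations $d_j\theta_j=-\partial_jL(\theta)$, the second by implicit differentiation.

*Proposition 2 (**Hard problems**):*

i) It is $\exists\mathbb R$-complete to decide whether equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ have a common solution in $[1/2,2]^n$ [12].

ii) Computing an $\epsilon$-KKT point of a rational quadratic polynomial on $[0,1]^n$, with $\epsilon>0$ given in binary, is complete for ${\rm CLS}={\rm PPAD}\cap{\rm PLS}$ [13].

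*Proposition 3 (**Real exponential field**):*

i) ${\rm Th}(\mathbb R_{\exp})$ is decidable if its existential sentences form a recursively enumerable set [14].

ii) Let $P$ be an integer polynomial in $2n$ variables such that $P(y,e^y)$ has a zero in $\mathbb R^n$. Then there is an $n$-tuple $G$ of integer polynomials such that $P(y,e^y)$ vanishes at a nonsingular zero of $y\mapsto G(y,e^y)$ [15, Thm. 5.1].

Tarski's problem asks whether ${\rm Th}(\mathbb R_{\exp})$ is decidable. A positive answer follows from Schanuel's conjecture [14]. To our knowledge, the problem is otherwise open.

### C. Main Results

We begin by showing that the devices of Section II impose no unintended constraints.

*Lemma 1 (**Wires and cells**):* As its penalty varies, the common weight of a wire ranges bijectively over $(0,\tau)$. As the three penalties of a cell vary, $(u,t,u',t')/\gamma$ ranges bijectively over the points of $I^4$ that satisfy (4).

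*Proof:* See Appendix VI-A. ∎

*Lemma 2 (**Products and powers**):* With $X_0=1$, Steps 2 and 3 preserve the solution set on the original variables. Let $\kappa=5$ for the logistic loss and $\kappa=14/5$ for the squared loss. If $XY=ZW$ and all four numbers lie in $[1/2,2]$, then the two relations of Step 3 have exactly one solution $T$ with $T'=\kappa$.

*Proof:* See Appendix VI-B. ∎

The reduction produces powers of $2$, because its unit is $\log2$. The next lemma shows that the base does not affect decidability.

*Lemma 3 (**Change of base**):* $\mathsf E_2$ is decidable if and only if ${\rm Th}(\mathbb R_{\exp})$ is decidable.

*Proof:* See Appendix VI-C. ∎

For stationary points we use a second construction, which needs no auxiliary features.

*Lemma 4 (**Quadratic landscapes**):* Given a rational quadratic polynomial $Q$ on $[1,2]^p$ and a rational $\delta>0$, one can compute in polynomial time a two-node instance and rational numbers $\eta,\nu>0$ such that, with $y_j=\eta e^{-x_j}$,

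$$\Phi(x)={\rm const}+\nu\,\big(Q(y)+R(y)\big),\qquad \max_j|\partial_jR|\le\delta\ \text{ on }[1,2]^p.\tag{7}$$

Every training sample has one nonzero entry. On this box, the inner Hessians have condition number at most $3$.

*Proof:* See Appendix VI-D. ∎

We can now state the classification, starting with the shared form. It includes the case of a single node.

*Theorem 1 (**One shared model**):*

i) Under Assumption 2, every local minimizer of $\Phi_{\rm sh}$ on $\mathbb R^p$ is global.

ii) For the squared loss, shared TUNE is NP-complete. If the minimum is attained, it is attained with rational model weights.

iii) For the logistic loss, shared TUNE is decidable. If the minimum is attained, it is attained with model weights that are logarithms of algebraic numbers.

iv) If every training sample has one nonzero entry, then every KKT point of $\Phi_{\rm sh}$ in a box is a minimizer over that box.

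*Proof:* See Appendix VI-E. ∎

*Theorem 2 (**Universality of two nodes**):* Algorithm 1 runs in polynomial time. Its output satisfies $2\Phi\ge c$, and

$$\big\{\gamma^{-1}\big(\theta^*_{11}(x),\dots,\theta^*_{1n}(x)\big):\ 2\Phi(x)=c\big\}$$

is exactly the solution set of the given system in $I^n$. At each node, the training samples are $0/1$ vectors with disjoint supports of size at most two.

*Proof:* See Appendix VI-F. ∎

*Theorem 3 (**Two personalized models**):* Let $m=2$.

i) For the squared loss, TUNE is $\exists\mathbb R$-complete. Deciding whether $\inf 2\Phi\le c$ is also $\exists\mathbb R$-hard.

ii) For the logistic loss, TUNE is polynomial-time equivalent to $\mathsf E_2$. It is decidable if and only if ${\rm Th}(\mathbb R_{\exp})$ is decidable.

iii) For either loss and every $r$, some instance with $p=\mathcal O(r)$ has at least $2^r-1$ non-global local minimizers in $\mathbb R^p$.

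iv) For either loss, computing an $\epsilon$-KKT point of $\Phi$ in a box of side $\log2$, with $\epsilon$ given in binary, is CLS-hard. This holds even when every training sample has one nonzero entry and the inner condition numbers are at most $3$.

*Proof:* See Appendix VI-G. ∎

*Remark 1:* The upper bounds in Theorem 3(i)–(ii) hold for any number of nodes. Hardness extends to every $m\ge2$ by adding nodes with empty validation sets. Thus the complexity of TUNE does not increase after the second node. Part (iv) concerns the kind of guarantee proved in [1], [2], which is polynomial in $1/\epsilon$. On boxes, no algorithm can run in time polynomial in the input size and $\log(1/\epsilon)$ unless all of CLS is solvable in polynomial time. A box is needed because $\nabla\Phi\to0$ when all penalties tend to infinity.

*Remark 2:* Theorem 1(i) does not make the shared form easy. A minimizer need not exist, and descent can drift toward zero or infinite penalties. The hardness results are worst-case statements and make no claim about the particular data used in [1].

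## IV. Numerical Example

A single cell already produces an optimum that Theorem 1(iii) excludes for a shared model. The example can be checked by hand.

Take the logistic loss and $p=3$. Node 1 trains on $e_1+e_2$ and validates on the triples for $e_1$ and $e_2/2$. Node 2 trains on $e_1+e_3$ and validates on the pair for $e_1-e_3$. By (S1), $2\Phi\ge2\log(27/4)+\log4$, with equality exactly when

$$\theta_{11}=\log2,\qquad\theta_{12}=2\log2,\qquad\theta_{21}=\theta_{23}.$$

By (3), these conditions hold at exactly one point:

$$e^{x_1}=e^{x_3}=\frac1{18\log2}\approx0.0801,\qquad e^{x_2}=\frac1{36\log2}\approx0.0401 .$$

There $\theta_{21}=X\log2$, where $X(1+4^X)=9$, so $X\approx1.290$.

Suppose that $e^{\theta_{21}}=2^X$ were algebraic. Then $X=9/(1+4^X)$ would be algebraic, and hence rational by the Gelfond–Schneider theorem. The number $2^{2X}=9/X-1$ would then be rational, so $2X$ would be an integer. This contradicts $1<X<3/2$. The unique optimal personalized model therefore has a weight that is not the logarithm of an algebraic number.

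## V. Conclusions

We compared the shared and personalized forms of per-feature regularization tuning. For a shared model, the penalties can be eliminated, leaving only sign conditions on the weights. For two personalized models, eliminating them leaves equations between ratios. These equations express real arithmetic and, for the logistic loss, exponentiation. It remains open how many non-global minima occur when a few nodes draw their samples from a common distribution.

## VI. Appendix

### A. Proof of Lemma 1

Suppose a node holds the indicator vector of a feature set $B$, and none of its other training samples meets $B$. Then (3) reads

$$d_j\theta_j=\psi(t)\quad(j\in B),\qquad t=\sum_{j\in B}\theta_j.$$

Hence $t=\psi(t)\sum_{j\in B}1/d_j$, which forces $0<t<\tau$ and $\theta_j>0$. Conversely, any positive weights with sum $t<\tau$ arise from exactly one choice of penalties, namely $d_j=\psi(t)/\theta_j$.

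Taking $B=\{j\}$ at both nodes proves the claim for wires. For a cell, we obtain $0<u<t<\tau$, $\ 0<u'<t'<\tau$, and

$$d_j=\frac{\psi(t)}{u}=\frac{\psi(t')}{u'},\qquad d_k=\frac{\psi(t)}{t-u},\qquad d_l=\frac{\psi(t')}{t'-u'}.$$

Thus (4) is necessary. When (4) holds, these formulas give the unique penalties that produce the terminals. ∎

### B. Proof of Lemma 2

The relations of Step 3 give $X/Z=\psi(\gamma T)/\psi(\gamma T')=W/Y$, so $XY=ZW$. Conversely, suppose $X/Z=W/Y=\varrho$. For $\gamma T'$ close enough to $\tau$, the equation $\psi(\gamma T)=\varrho\,\psi(\gamma T')$ has a unique solution $T\in I$. Moreover $\gamma T\to\tau$ as $\gamma T'\to\tau$. We can therefore arrange $T>\max(X,W)$ and $T'>\max(Z,Y)$, and both relations hold.

If the four numbers lie in $[1/2,2]$, then $\varrho\le4$. For both losses, $\kappa\in I$, $\kappa>2$ and $4\psi(\gamma\kappa)<\psi(2\gamma)$. The last inequality reads $4/33<1/5$ or $4/15<1/3$. Hence $T'=\kappa$ gives a unique $T$, and $T>2$ as required.

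In Step 2, the relation gives $U/U'=3/(1+2^X)$. Together with $U(Y+1)=3U'$, this yields $Y=2^X$. Conversely, if $Y=2^X$, choose $U,U'$ in this ratio and small enough that $U<X$ and $U'<1$. ∎

### C. Proof of Lemma 3

One direction holds because $2^y=e^{sy}$, where $s$ is defined by $e^s=2$.

For the other, assume that $\mathsf E_2$ is decidable. Every existential sentence with $e^y$ can be effectively rewritten as $\exists y\ P(y,e^y)=0$. To do so, use the normal form of Appendix VI-G(ii) with $e^y$ in place of $2^y$, and sum the squares of its equations. By Proposition 3(i), it suffices to enumerate the polynomials $P$ for which a zero exists.

Write $P_s(X)=P(sX,2^X)$, and use the same notation for tuples. At $s=\log2$, this equals $P(y,e^y)$ with $y=sX$. We show that an enumeration procedure exists in each of two cases.

*Case 1: some existential formula $\chi(s)$ in the language of $\mathsf E_2$ defines $\{\log2\}$.* Then a zero exists if and only if $\exists s\,\exists X\,[\chi(s)\wedge P_s(X)=0]$. This sentence can be decided.

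*Case 2: no such formula exists.* Search over all tuples $G$, invertible rational matrices $A$, closed rational cubes $\mathcal B$, and rational intervals $J$ with $\log2$ in their interior. For each choice, test the sentence

$$\forall s\in J\ \ \forall X\in\mathcal B:\quad X-AG_s(X)\in\mathcal B\ \ \wedge\ \ \big(G_s(X)=0\Rightarrow P_s(X)=0\big).\tag{8}$$

Its negation is existential, so the test is effective. If (8) holds, Brouwer's theorem gives a zero of $G_{\log2}$ in $\mathcal B$. This point is also a zero of $P_{\log 2}$.

Conversely, suppose $P_{\log2}$ has a zero. By Proposition 3(ii), it vanishes at a nonsingular zero $X^0$ of some $G_{\log2}$. Choose a rational $A$ close to the inverse Jacobian, so that $X\mapsto X-AG_s(X)$ is a $\frac12$-contraction in the maximum norm for $(s,X)$ near $(\log2,X^0)$. Choose a rational cube $\mathcal B$ of small radius $\varrho$ whose center is within $\varrho/8$ of $X^0$.

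For $s$ in a small interval $J$, the map moves the center by at most $\varrho/4$. It therefore maps $\mathcal B$ into its interior. Its unique fixed point $X(s)$ is analytic in $s$ by the implicit function theorem, and $X(\log 2)=X^0$.

The analytic function $h(s)=P_s(X(s))$ vanishes at $\log2$. If this zero were isolated, then after shrinking $J$ the formula

$$s\in J\ \wedge\ \exists X\in\mathcal B\ \big(G_s(X)=0\wedge P_s(X)=0\big)$$

would define $\{\log2\}$, contrary to Case 2. Hence $h\equiv0$ on $J$. Thus (8) holds, and the search terminates. ∎

### D. Proof of Lemma 4

The identity $qy_jy_k=(qy_j/2+y_k)^2-q^2y_j^2/4-y_k^2$ lets us write

$$Q(y)={\rm const}+\sum_r(a_r^{\rm T}y)^2+b^{\rm T}y+\sum_jh_jy_j^2$$

with rational coefficients. Let $M=1+\sum_r\|a_r\|_1+\|b\|_1+\|h\|_1$ and $\omega=\phi''(0)/\psi(0)\in\{1/2,1\}$. Let $\zeta\le1/M$ be a small positive rational number. All $\mathcal O$-terms below have absolute constants and bound both values and first partial derivatives on $[1,2]^p$.

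For each $j$, give node 1 the training sample $\zeta e_j$. Give node 2 the samples $\zeta e_j,\zeta e_j,-\zeta e_j$. Set $\eta=\zeta\psi(0)/2$, so that $y_j=\zeta\psi(0)/d_j$. Condition (3) becomes

$$\theta_{1j}=y_j\frac{\psi(\zeta\theta_{1j})}{\psi(0)},\qquad\theta_{2j}=y_j\frac{2\psi(\zeta\theta_{2j})-\psi(-\zeta\theta_{2j})}{\psi(0)}.$$

By the implicit function theorem, the solutions are analytic in $(y_j,\zeta)$ near $[1,2]\times\{0\}$. Expanding in $\zeta$ gives

$$\theta_{1j}=y_j-\omega\zeta y_j^2+\mathcal O(\zeta^2),\qquad\theta_{2j}=y_j-3\omega\zeta y_j^2+\mathcal O(\zeta^2).\tag{9}$$

Put $w=h/(2\omega\zeta)$. Node 1 validates on the pairs $\pm\zeta^2a_r$ and the single sample $-\omega\zeta^4(b+w)$. Node 2 validates on the single sample $\omega\zeta^4w$. We use the expansions

$$\phi(t)+\phi(-t)=2\phi(0)+\phi''(0)t^2+\mathcal O(t^4),\qquad \phi(t)=\phi(0)-\psi(0)t+\mathcal O(t^2).$$

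They give

$$2\Phi={\rm const}+\phi''(0)\zeta^4\Big[\sum_r(a_r^{\rm T}\theta_1)^2+b^{\rm T}\theta_1+w^{\rm T}(\theta_1-\theta_2)\Big]+\mathcal O(M^4\zeta^8+M^2\zeta^6).$$

By (9), the bracket equals $Q(y)+{\rm const}+\mathcal O(M^2\zeta)$. Thus (7) holds with $\nu=\phi''(0)\zeta^4/2$, once $\zeta$ is a small absolute multiple of $\min(\delta,1)/M^2$. All numbers have polynomial bit length.

The inner Hessians are diagonal. Their entries exceed $d_j\in[\zeta\psi(0)/2,\zeta\psi(0)]$ by at most $3\zeta^2$, so their condition number is at most $3$ for small $\zeta$. ∎

### E. Proof of Theorem 1

*(i)* Let $x$ be a local minimizer, $\theta=\theta^*(x)$, and $Z=\{j:\theta_j=0\}$. Changing $d_Z$ leaves the inner solution unchanged. All nearby values of $d_Z$ therefore give local minimizers. By (6), $v_j=0$ at these points for every $j\notin Z$.

Each $v_j$ is a rational function of $d_Z$. Let $S$ be the set of indices for which it vanishes identically, so that $S^c\subseteq Z$. Fix a nearby $d_Z$ at which $v_k\ne0$ for all $k\in S^c$. For $j\in S$ and $k\in S^c$,

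$$0=\frac{\partial v_j}{\partial d_k}=-(H^{-1})_{jk}\,v_k .$$

Hence $H^{-1}$, and therefore $H$, is block diagonal with respect to $(S,S^c)$. In particular, $\nabla F(\theta)=Hv$ vanishes on $S$.

Under Assumption 2, the zero pattern of $\nabla^2L$ is the same at every point. For the squared loss the Hessian is constant. For the logistic loss its entries are positive combinations of the nonnegative numbers $a_ja_k$. Thus $L$ is a sum of a function of the coordinates in $S$ and a function of those in $S^c$.

Since $\theta_{S^c}=0$ and $\nabla_{S^c}L(\theta)=0$, every inner solution vanishes on $S^c$. It follows that $\langle\nabla F(\theta),\theta^*(x')-\theta\rangle=0$ for all $x'$. Convexity of $F$ gives $\Phi_{\rm sh}(x')\ge\Phi_{\rm sh}(x)$.

*(ii)* Here $\nabla L$ is affine. Each sign pattern in (5) therefore defines a relatively open rational polyhedron $\mathcal P$. Guess a pattern and check that $\mathcal P\neq\emptyset$. A rational minimizer $\theta^\circ$ of $F$ on the closure of $\mathcal P$ can be computed in polynomial time [16].

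If $mF(\theta^\circ)<c$, accept, and if $mF(\theta^\circ)>c$, reject the pattern. In the case of equality, strict convexity of $\phi$ shows that the qualifying points of $\mathcal P$ are those with $a^{\rm T}\theta=a^{\rm T}\theta^\circ$ for all validation samples. Their existence is a linear feasibility problem. This proves membership in NP. The same description shows that a nonempty optimal set contains a rational point.

For hardness we reduce from 3-SAT, giving all nodes the same data. Pairs and rescaled triples impose arbitrary rational affine equations. A new feature with a single unit-vector training sample has an arbitrary weight in $(0,1)$. We can therefore also impose strict two-sided affine inequalities.

For each Boolean variable, take two features $j,k$ with training samples $e_j+e_k$, $\ e_j+e_k$ and $-e_j$. Put $y=10\theta_j$, and impose $\theta_k+2\theta_j=11/20$ and $-1/4<y<5/4$. Then

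$$\theta_k>0,\qquad-\partial_kL=2(9/20+\theta_j)>0,\qquad-\partial_jL=(y-1)/10 .$$

Condition (5) holds exactly when $y\in(-1/4,0)$, read as false, or $y\in(1,5/4)$, read as true. Negation is $y\mapsto1-y$. A clause is satisfied exactly when the sum of its three literals lies in $(0,4)$, and we impose this inequality for every clause.

*(iii)* Let $N$ be a common denominator of the data, and put $z_j=e^{\theta_j/N}$. Each $e^{a^{\rm T}\theta}$ is a Laurent monomial in $z$. Hence $\partial_jL$ and $e^{mF}$ are rational functions of $z$ over $\mathbb Q$. Also ${\rm sign}\,\theta_j={\rm sign}(z_j-1)$.

By (5), shared TUNE is a sentence about the real field, so it is decidable [17]. The set of optimal $z$ is semialgebraic over $\mathbb Q$. If it is nonempty, it contains a point with algebraic coordinates.

*(iv)* The weight $\theta_j^*$ depends only on $x_j$. It is either identically zero or has the nowhere vanishing derivative $-d_j\theta_j^*/H_{jj}$. Thus $\theta^*$ maps the box onto a box, possibly degenerate. It sends KKT points of $\Phi_{\rm sh}$ to KKT points of the convex function $F$, and these are minimizers. ∎

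### F. Proof of Theorem 2

Each variable and each equation contributes a bounded number of features and samples, so the running time is polynomial. By (S1), $2\Phi(x)\ge c$, with equality exactly when all equations of Steps 5 and 6 hold.

Distinct wires and cells have disjoint features, so their penalties can be chosen independently. By Lemma 1, the wire values attainable with $2\Phi(x)=c$, divided by $\gamma$, are exactly the assignments in $I$ that satisfy $X_0=1$, the affine equations, and all relations $\mathcal R$. By Lemma 2, their projection onto $X_1,\dots,X_n$ is the solution set of the system. ∎

### G. Proof of Theorem 3

*(i)* Conditions (3), $d>0$ and $m\Phi\le c$ are polynomial in $(d,\theta_1,\dots,\theta_m)$. This gives membership in $\exists\mathbb R$.

For hardness, take an instance of Proposition 2(i). For each of its variables $X$, add new variables $X',Y,Y'$ with

$$XX'=1,\qquad YY'=1,\qquad X+X'+Y+Y'=9/2.$$

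Since $Y+1/Y\ge2$, these equations have a positive solution exactly when $X\in[1/2,2]$. All four numbers then lie in $[1/2,2]$. Apply Algorithm 1, writing $1$ as $X_0X_0$ in products and adding the equation $T'=\kappa$ at each use of Step 3. By Lemma 2 and the proof of Theorem 2, the value $c$ is attained if and only if the instance is solvable.

Now suppose only that $2\Phi(x^k)\to c$. All weights lie in $[0,1]$, so they converge along a subsequence. The limit satisfies every validation equation, and each cell satisfies $u(1-t')=u'(1-t)$. Since $1-t'=1/15$, the two cells of a product give $X=\varrho Z$ and $W=\varrho Y$ with the same $\varrho=15(1-t)$. Hence $XY=ZW$.

The limit is therefore a nonnegative solution of the enlarged system. The equations $XX'=YY'=1$ make it positive, so it solves the original instance. Thus $\inf2\Phi\le c$ is also equivalent to solvability.

*(ii)* Put $\theta_i=\xi_i\log2$ and $\tilde d=d\log2$. TUNE asks for $\tilde d>0$ and vectors $\xi_i$ such that

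$$\tilde d_j\xi_{ij}=\sum_{a\in D_i^{\rm train}}\frac{a_j}{1+2^{a^{\rm T}\xi_i}}\ \ \text{for all }i,j,\qquad\prod_i\prod_{a\in D_i^{\rm val}}\big(1+2^{-a^{\rm T}\xi_i}\big)\le e^c .$$

This is an existential sentence of polynomial size in the language of $\mathsf E_2$.

Conversely, take any such sentence and bring it to a normal form as follows.

1. Move negations to the atoms, so that each atom reads $s=0$, $s\ne0$, $s>0$ or $s\ge0$.
2. Replace the last three kinds by $sy=1$, $sy^2=1$ and $s=y^2$, each with a new variable $y$.
3. Combine $s=0$ and $s'=0$ into $s^2+s'^2=0$ for a conjunction and $ss'=0$ for a disjunction, naming every subterm by a new variable.

This leaves polynomially many equations of the forms $y=1$, $\ y+y'=y''$, $\ yy'=y''$ and $y'=2^y$ over $\mathbb R$.

Write each variable as $y=Y^+-Y^-$ with $Y^\pm>0$. A product becomes an affine equation involving four products of positive variables. The equation $y'=2^y$ becomes

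$$Z=y',\qquad A=2^{Y^+},\qquad B=2^{Y^-},\qquad ZB=A\cdot1$$

with new positive variables $Z,A,B$. The result is a system in the sense of Section II, so Theorem 2 reduces $\mathsf E_2$ to TUNE. Lemma 3 gives the last claim.

*(iii)* Apply Algorithm 1 to $XX'=1$ and $X+X'=5/2$, adding $T'=\kappa$. By Lemmas 1 and 2, $\Phi$ has exactly two global minimizers: $x^{(1)}$ with $X=1/2$, and $x^{(2)}$ with $X=2$. Let $j$ be the wire of $X$. Choose disjoint closed balls around the two points. Make the first small enough that $\phi(\theta^*_{1j}(x))>\phi(2\gamma)$ on it.

Repeat all validation samples $N$ times, and give node 1 the additional validation sample $e_j$. Twice the new objective is $2N\Phi(x)+\phi(\theta_{1j}^*(x))$. On the boundaries of the balls, $2\Phi-c$ is bounded below by a positive constant. For large $N$, the minimum over each ball is therefore attained in its interior.

The minimum over the first ball exceeds $Nc+\phi(2\gamma)$, which is the value at $x^{(2)}$. We thus have two local minimizers with different values. Taking $r$ copies on disjoint features gives a separable objective with at least $2^r-1$ non-global local minimizers.

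*(iv)* Translate an instance of Proposition 2(ii) with tolerance $\epsilon_0$ to the cube $[1,2]^p$. Apply Lemma 4 with $\delta=\epsilon_0/2$. The cube corresponds to a box of side $\log2$ in $x$, with upper and lower bounds exchanged. By (7),

$$\frac{\partial\Phi}{\partial x_j}=-\nu\,y_j\,(\partial_jQ+\partial_jR),\qquad y_j\ge1 .$$

Every $\nu\delta$-KKT point of $\Phi$ therefore yields an $\epsilon_0$-KKT point of $Q$. ∎
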